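# A Convergence Criterion for Nonlinear Data-driven Spectral Regularizations under Gaussian White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Supervised learning of a linear spectral filter is known to give a convergent regularization of a linear inverse problem. We determine when this remains true for nonlinear reconstructions. In our model the $n$-th singular coefficient of the reconstruction is an arbitrary function of the data coefficients in a prescribed receptive field $S_n\ni n$. The noise is Gaussian and white, and the expected squared error is minimized exactly at the true noise level. We prove that the learned method converges in mean square for every training distribution with finite second moment, at every point of its support, if and only if the singular values satisfy
$$\sup_k\sum_{n:\,k\in S_n}\frac{\sigma_k^2}{\sigma_n^2}<\infty .$$
Otherwise, for some such distribution and point, the error tends to infinity in probability along a sequence of vanishing noise levels. This applies to end-to-end learning, even for denoising. Training at a slightly higher noise level restores convergence for architectures that act separately on arbitrarily large spectral blocks of bounded condition number. For compact operators we construct training distributions with exponentially small Bayes risk on which every convergent method has arbitrarily slowly decaying average error. Finally, we characterize the convergent local wavelet architectures for the Radon transform.

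**Keywords:** Inverse Problems, Regularization, Supervised Learning, Posterior Mean, Computerized Tomography

## 1 Introduction

Computerized tomography (CT), deblurring and many other imaging tasks require the recovery of an image $u$ from data
$$f^\delta=Au+\delta\xi, \tag{1}$$
where $A:X\to Y$ is a bounded linear operator between Hilbert spaces, $\xi$ is noise and $\delta>0$ is the noise level. Since $A^{-1}$ is usually unbounded, it is replaced by continuous maps $R_\delta$. These form a *convergent regularization* if $R_\delta(f^\delta)\to u$ as $\delta\to0$ for each admissible image $u$ [2]. If $A\varphi_n=\sigma_nv_n$ is a singular value decomposition (SVD), the classical examples are the spectral filters
$$R(f)=\sum_n g_n\langle f,v_n\rangle\varphi_n. \tag{2}$$

Kabri, Auras, Riccio, Bauermeister, Benning, Moeller and Burger [1] learn the numbers $g_n$ by minimizing the expected squared error over a training distribution. Although the loss only sees an average, they show that the learned filter converges at each individual image, apart from components that never occur in training. They ask for criteria that give such a guarantee for nonlinear data-driven methods.

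In this work we answer this question, for Gaussian white noise, for reconstructions of the form
$$R(f)=\sum_n G_n\big((\langle f,v_k\rangle)_{k\in S_n}\big)\,\varphi_n. \tag{3}$$
The *receptive fields* $S_n\subseteq\mathbb N$ are arbitrary finite or infinite sets with $n\in S_n$, and we call the family $(S_n)$ an *architecture*. Training minimizes the expected squared error over all measurable functions $G_n$, with no Lipschitz, monotonicity or convexity constraint. The choice $S_n=\{n\}$ gives nonlinear spectral filters, and $S_n=\mathbb N$ gives unrestricted end-to-end learning.

Our main result, Theorem 8, shows that convergence is decided by the number
$$K:=\sup_k\sum_{n:\,k\in S_n}\frac{\sigma_k^2}{\sigma_n^2}. \tag{4}$$
It counts the outputs that a single measured coefficient can influence, weighted by their relative ill-posedness. Suppose that training uses the true noise level.

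- If $K<\infty$, the method converges in mean square for every training distribution with finite second moment and at every image in its support. The same holds for $N$ training images with redrawn noise, as $N\to\infty$ and $\delta\to0$ at unrelated speeds.
- If $K=\infty$, there are a training distribution and an image in its support at which the error blows up in probability along a sequence $\delta_m\to0$.

We then show that the true noise level is a borderline choice for training, and that the average accuracy of end-to-end learning can be out of reach for every convergent method. The last section applies the results to wavelet-domain post-processing of the filtered backprojection.

## 2 Related Work

Optimal linear spectral filters were studied in [5], and their convergence was proved in [1]. Burger and Kabri [3] extended the analysis to other training noise and other learning paradigms, and rates were obtained in [4]. These results rest on a closed formula for a linear diagonal filter. Optimal linear reconstructions that need not be diagonal are the subject of [6].

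Convergence results for nonlinear methods usually build the required property into the method, for instance through a variational formulation [7], a null-space structure [8] or an invertible residual network [9]. Closest to (3) are the nonlinear diagonal frame filters of Ebner, Haltmeier and Schwab [10, 11]; see also [12]. In [11], weak convergence for deterministic noise is proved under shape conditions on scalar filters, which are motivated by the filters found in training. We use statistical noise, allow coefficients to interact, and derive convergence from optimality alone. To our knowledge, no necessary and sufficient condition on the architecture was previously known.

The model of a network as the best measurable map with a given receptive field is taken from Kamb and Ganguli [13] and from Nguyen, Do, Pauwels and Weiss [14]. They also impose translation equivariance, and they report close agreement with trained convolutional networks in finite dimensions.

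The minimizers in (3) are posterior means. It is classical that Bayes procedures can be inconsistent at points in the support of the prior [15, 16], and our use of Baire category follows the example of [15]. It is also known that tempering the likelihood gives bounds that depend on prior mass alone [17, 18, 19]. Lemma 2(a) is a bound of this known type, whereas the criterion (4) requires estimates for the untempered posterior.

One of our two counterexamples is related to Seidman's example for least squares projection [20], whose relevance to data-driven methods was noted in [21]. The other uses sparse two-point priors at their detection threshold, a device from minimax theory [22]. Trade-offs between accuracy and stability caused by a nullspace are studied in [23]. The trade-off in Section 3.5 concerns convergence and injective operators.

## 3 Supervised Learning of Nonlinear Spectral Regularizations

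In this section we first compute the optimal map of the form (3). We then prove that $K<\infty$ is sufficient for convergence and, for the SVD, necessary.

### 3.1 Optimally Learned Reconstruction

To include wavelets later, we allow slightly more than an SVD. The following assumption is in force throughout.

**Assumption 1.** The spaces $X$ and $Y$ are real and separable. There are an orthonormal basis $(\varphi_n)_{n\in\mathbb N}$ of $X$, unit vectors $v_n\in Y$ and numbers $\sigma_n,b_-,b_+>0$ such that $A^*v_n=\sigma_n\varphi_n$ and
$$b_-\sum_nc_n^2\le\Big\|\sum_nc_nv_n\Big\|^2\le b_+\sum_nc_n^2$$
for all finitely supported sequences $(c_n)$.

We speak of the *SVD case* if the $v_n$ are orthonormal and $A\varphi_n=\sigma_nv_n$. This covers the identity and all injective compact operators. If $A$ has a nullspace, we replace $X$ by its orthogonal complement.

Note that $\sigma_n\le\|A\|$. We write $x_n=\langle x,\varphi_n\rangle$, and $Q_S$ denotes the orthogonal projection onto the closed span of $\{v_k:k\in S\}$. For $k\in S$ we have $\langle Q_SAx,v_k\rangle=\sigma_kx_k$, and therefore
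$$b_-\|Q_SAx\|^2\le\sum_{k\in S}\sigma_k^2x_k^2\le b_+\|Q_SAx\|^2. \tag{5}$$

The noise $\xi$ is Gaussian white noise. That is, $\langle\xi,y\rangle=\sum_i\gamma_i\langle y,e_i\rangle$ for an orthonormal basis $(e_i)$ of $Y$ and independent standard normal variables $\gamma_i$. We put $\xi_n=\langle\xi,v_n\rangle$. By Pinsker's inequality, the laws of the data for two images $u$ and $w$ satisfy
$$d_{\rm TV}(Au+\delta\xi,\;Aw+\delta\xi)\le\frac{\|A(u-w)\|}{2\delta}. \tag{6}$$

A *training distribution* is a Borel probability measure $\pi$ on $X$ with $\int\|x\|^2\,d\pi<\infty$. Training at noise level $\tau$ minimizes
$$\mathbb E\|x-R(Ax+\tau\xi)\|^2$$
over all maps (3), where $x\sim\pi$ is independent of $\xi$. This loss is a sum over $n$. The optimal $G_n$ is therefore the conditional expectation of $x_n$ given the data in $S_n$. The Cameron–Martin formula and Bayes' rule give $R_\tau=\sum_nR_{\tau,n}\varphi_n$ with
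$$R_{\tau,n}(f)=\int x_n\,\pi_{S_n}(dx\,|\,f),\qquad \pi_S(dx\,|\,f)\propto\exp\Big(\frac{\langle f,Q_SAx\rangle-\frac12\|Q_SAx\|^2}{\tau^2}\Big)\pi(dx). \tag{7}$$
We always use this version of the minimizer. It is stable for every architecture.

**Lemma 1.** *For every $\tau>0$, formula (7) defines a continuous map $R_\tau:Y\to X$.*

*Proof.* For $f\in Y$ the weight in (7) is proportional to $\exp(-\|Q_S(Ax-f)\|^2/2\tau^2)\le1$. By Jensen's inequality, the integral of this function is at least $1/C(f)$, where
$$C(f)=\exp\Big(\frac1{2\tau^2}\int\|Ax-f\|^2\,d\pi\Big).$$
Hence $R_{\tau,n}(f)^2\le C(f)\int x_n^2\,d\pi$, and the series defining $R_\tau$ converges uniformly on bounded sets. Each term is continuous by dominated convergence. ∎

We apply $R_\tau$ to the data (1) with $\tau=\lambda\delta$ for a fixed *noise ratio* $\lambda$. Ordinary supervised learning is the case $\lambda=1$. Except in Remark 3 we take $\lambda\ge1$. With $\theta=\lambda^{-2}$, inserting (1) into (7) gives
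$$\pi_S(dx\,|\,f^\delta)\propto\ell\Big(\frac{Q_SA(x-u)}\delta\Big)^\theta\pi(dx),\qquad \ell(z):=\exp\big(\langle\xi,z\rangle-\tfrac12\|z\|^2\big). \tag{8}$$
Since $\mathbb E\,\ell(z)^\theta\le1$, all integrals in (7) are almost surely finite. As in [1], the error at a fixed image is
$$e(u,\delta):=\mathbb E\|R_{\lambda\delta}(f^\delta)-u\|^2\in[0,\infty].$$

We call an architecture *universally convergent* if $e(u,\delta)\to0$ as $\delta\to0$ for every training distribution $\pi$ and every $u\in\operatorname{supp}\pi$. We say that it *diverges* if there are a training distribution $\pi$, an image $u\in\operatorname{supp}\pi$ and a sequence $\delta_m\to0$ such that
$$\|R_{\lambda\delta_m}(f^{\delta_m})-u\|\to\infty\quad\text{in probability.}$$

**Remark 1.** Some restriction on $u$ is unavoidable, because $R_{\tau,n}$ is an average of training coefficients. If $\pi$ is convolved with an arbitrarily small nondegenerate Gaussian measure, its support is all of $X$.

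The averaged error does not distinguish between architectures. In the SVD case with $\lambda=1$, the class (3) contains the filters (2), so $\int e(u,\delta)\,\pi(du)\to0$ always holds by [1].

### 3.2 Convergence of the Regularization

We need two estimates for measures of the form (8). Part (b) below holds without tempering and does not depend on the dimension. Its bound $30D^2$ has no additive constant, which will allow us to sum over infinitely many coefficients.

**Lemma 2.** *Let $\theta\in(0,1]$, and let $\nu$ be a probability measure on $Y$ with $D^2=\int\|z\|^2d\nu<\infty$. Put*
$$Z=\int\ell^\theta d\nu,\qquad \nu^\xi=Z^{-1}\ell^\theta\nu,\qquad\Phi=-\frac2\theta\log\int e^{-\theta\|z\|^2/2}d\nu .$$

*(a) If $\theta<1$, then $\mathbb E\int\|z\|^2d\nu^\xi\le\Phi/(1-\theta)$.*

*(b) If $\theta=1$ and $\|v\|=1$, then $\mathbb E\int\langle z,v\rangle^2d\nu^\xi\le\min\{4+2\Phi,\;30D^2\}$.*

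*Proof.* Jensen's inequality gives $\Phi\le D^2$. Applying it to the probability measure $\rho\propto e^{-\theta\|z\|^2/2}\nu$ gives
$$\log Z\ge-\frac{\theta\Phi}2+\theta\Big\langle\xi,\int z\,d\rho\Big\rangle .$$
Since also $\mathbb EZ\le1$, the variable $\log Z$ is integrable, and
$$-\mathbb E\log Z\le\theta\Phi/2. \tag{9}$$

(a) The variable $W=\int\ell(\theta z)\,d\nu$ has mean one, and
$$\frac{\theta(1-\theta)}2\int\|z\|^2d\nu^\xi\le\log\int e^{\theta(1-\theta)\|z\|^2/2}d\nu^\xi=\log W-\log Z .$$
The claim follows from $\log W\le W-1$ and (9).

(b) Write $z=tv+z'$ with $z'\perp v$, and let $\gamma=\langle\xi,v\rangle$. Then $e^{(t-\gamma)^2/2}\ell(z)=e^{\gamma^2/2}\ell(z')$. This time let $W=\int\ell(z')\,d\nu$, which again has mean one. Jensen's inequality gives
$$\int(t-\gamma)^2d\nu^\xi\le\gamma^2+2\log W-2\log Z .$$
Consequently
$$V:=\int t^2d\nu^\xi\le4\gamma^2+4\log W-4\log Z. \tag{10}$$
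By (9) we obtain $\mathbb EV\le4+2\Phi$. For $D\ge1$ this is at most $6D^2$.

Now let $D\le1$. We have $\log Z\ge g-\frac12$, where $g=\langle\xi,\int z\,d\nu\rangle$ is centered Gaussian with variance at most $D^2$. Hence
$$\mathbb E\big[V\mathbf 1_{\{g\ge-1\}}\big]\le e^{3/2}\,\mathbb E[ZV]=e^{3/2}\int t^2d\nu\le e^{3/2}D^2 .$$
For the remaining event, (10) gives $0\le V\le4\gamma^2+4\log_+W+4|g|+2$. Markov's inequality yields $\mathbb P(\log W>s)\le e^{-s}$, so $\mathbb E(\log_+W)^2\le2$. Therefore
$$(\mathbb EV^2)^{1/2}\le4\sqrt3+4\sqrt2+4+2<19 .$$
Moreover $\mathbb P(g<-1)\le\frac12\mathbb Eg^4\le\frac32D^4$. The Cauchy–Schwarz inequality now gives
$$\mathbb EV\le\big(e^{3/2}+19\sqrt{3/2}\big)D^2\le30D^2 .\qquad∎$$

We treat finite training sets at the same time. Let $x^1,x^2,\dots$ be independent samples from $\pi$, independent of the noise. Let $\pi^N$ be the empirical measure of the first $N$ samples, and put $\pi^\infty=\pi$. Training with $\pi^N$ means that the images are fixed and the loss is still averaged over the noise. We denote the resulting error at $u$, averaged over the samples, by $e_N(u,\delta)$. Thus $e_\infty=e$.

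For $M\in\mathbb N$ define
$$r_S(M):=\mathbb E\min_{i\le M}\|Q_SA(x^i-u)\|^2 .$$
This is the squared distance from $u$ to the nearest of $M$ training images, as seen through the field $S$. If $u\in\operatorname{supp}\pi$, then $r_S(M)\to0$ as $M\to\infty$ by dominated convergence.

**Lemma 3.** *Let $\nu$ be the image of $\pi^N$ under $x\mapsto Q_SA(x-u)/\delta$. For every finite $M\le N$, the quantities in Lemma 2 satisfy*
$$\delta^2\,\mathbb ED^2=r_S(1),\qquad\delta^2\,\mathbb E\Phi\le r_S(M)+2\tau^2\log M .$$

*Proof.* The first identity is immediate. Let $\psi(x)=\exp(-\|Q_SA(x-u)\|^2/2\tau^2)$, so that $\delta^2\Phi=-2\tau^2\log\int\psi\,d\pi^N$.

For finite $N$, this integral is the average of $M^{-1}\sum_{i\in I}\psi(x^i)$ over all $M$-element sets $I\subseteq\{1,\dots,N\}$. For $N=\infty$ it is the expectation of such a mean. In both cases convexity of $-\log$ gives
$$\delta^2\,\mathbb E\Phi\le-2\tau^2\,\mathbb E\log\Big(\frac1M\sum_{i\le M}\psi(x^i)\Big).$$
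Bounding the sum from below by its largest term proves the claim. ∎

**Theorem 4.** *Let $\lambda=1$ and $K<\infty$. For every training distribution, every $u\in X$ and every $N\in\mathbb N\cup\{\infty\}$,*
$$e_N(u,\delta)\le\sum_n\frac1{\sigma_n^2}\min\Big\{30\,r_{S_n}(1),\;\inf_{M\le N}\big(2r_{S_n}(M)+4\delta^2(1+\log M)\big)\Big\}. \tag{11}$$
*If $u\in\operatorname{supp}\pi$, then $e_N(u,\delta)\to0$ as $\delta\to0$ and $N\to\infty$, with no condition relating the two and with $N=\infty$ allowed. In particular, the architecture is universally convergent.*

*Proof.* For $z=Q_{S_n}A(x-u)/\delta$ we have $x_n-u_n=\delta\sigma_n^{-1}\langle z,v_n\rangle$. Take $\nu$ as in Lemma 3 with $S=S_n$. By (8) and Jensen's inequality,
$$\big(R_{\delta,n}(f^\delta)-u_n\big)^2\le\frac{\delta^2}{\sigma_n^2}\int\langle z,v_n\rangle^2d\nu^\xi .$$
Applying Lemma 2(b) conditionally on the samples, and then Lemma 3, gives (11).

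By (5) and an exchange of the order of summation,
$$\sum_n\frac{r_{S_n}(1)}{\sigma_n^2}\le\frac1{b_-}\sum_k\Big(\sum_{n:\,k\in S_n}\frac{\sigma_k^2}{\sigma_n^2}\Big)\int(x_k-u_k)^2d\pi\le\frac K{b_-}\int\|x-u\|^2d\pi .$$
So the series (11) has a summable majorant that is independent of $\delta$ and $N$.

For each fixed $M$, the upper limit of its $n$-th term is at most $2r_{S_n}(M)/\sigma_n^2$. If $u\in\operatorname{supp}\pi$, this is arbitrarily small for large $M$. Dominated convergence completes the proof. ∎

### 3.3 Necessity of the Criterion

Suppose that the coefficient $k$ is read by many outputs. A small feature in this coefficient can convince all of them that the image belongs to a rare class. They then add the details that are typical of that class, although these are absent from the true image. We formalize one such event as follows.

Let $\eta\in(0,\frac14]$. Consider an index $k$, a finite set $F\subseteq\{n:k\in S_n\}$, positive numbers $\delta,h,p$ and $(t_n)_{n\in F}$, and $\varepsilon\in(0,\frac12]$. Let $\mu$ be the law of
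$$y=-\sum_{n\in F}s_nt_n\varphi_n,$$
where the $s_n\in\{0,1\}$ are independent with $\mathbb P(s_n=1)=\varepsilon$. Here $h$ will be the size of the feature, $p$ the probability of the class, and $y$ its details.

Put $T=\sum_{n\in F}t_n^2$ and $a=\sigma_kh/\delta$. For $n\in F$ define
$$Z_n=\int\ell(Q_{S_n}Ay/\delta)^\theta\,d\mu,\qquad\bar y_n=\frac1{Z_n}\int y_n\,\ell(Q_{S_n}Ay/\delta)^\theta\,d\mu .$$
We call these data an *$\eta$-trap* if the following conditions hold.

- **(T1)** Each of $\delta$, $h$, $p$ and $pT$ is at most $\eta$.
- **(T2)** With probability at least $1-\eta$, we have $\sum_{n\in F}\bar y_n^2\ge\eta^{-2}$.
- **(T3)** There is a number $\zeta\in(0,1]$ such that $Z_n\ge\zeta$ almost surely for all $n\in F$, and $4T(p\zeta)^{-1}e^{-\theta a^2/32}\le\eta$.

**Lemma 5.** *Let $\lambda\ge1$. If an $\eta$-trap exists for every $\eta\in(0,\frac14]$, then the architecture diverges.*

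*Proof.* Start with $\eta_1=\frac14$. Having chosen an $\eta_m$-trap, whose data we mark with the index $m$, put
$$\eta_{m+1}=\tfrac12\min\big\{\eta_m,\;e^{-\theta a_m^2/4},\;\eta_m\delta_m/\|A\|\big\}.$$
Define $w^0=0$, $w^m=w^{m-1}+h_m\varphi_{k_m}$ and $u=\lim_mw^m$. Since $\sum_{j>m}\eta_j\le2\eta_{m+1}$, we have
$$\sum_{j>m}p_j\le e^{-\theta a_m^2/4},\qquad\|A(u-w^m)\|\le\eta_m\delta_m. \tag{12}$$

Let $\pi$ be the mixture whose $m$-th component has weight $p_m$ and is the law of $w^m+y$ with $y\sim\mu_m$. The remaining mass is placed at $0$. By (T1), $\pi$ has finite second moment. Each $w^m$ is an atom of $\pi$, so $u\in\operatorname{supp}\pi$. All atoms $x$ of the $m$-th component satisfy $x\le w^m\le u$ coefficientwise.

Fix $m$ and omit it from the data of the trap. We first consider the measurement $f=Aw^m+\delta\xi$. For $n\in F$, the normalizing constant in (8), with $w^m$ in place of $u$, splits as
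$$Z_n^-+pZ_n+Z_n^+ .$$
The term $Z_n^-$ comes from the mass at $0$ and the earlier components, and $Z_n^+$ comes from the later components. By (12), $\mathbb EZ_n^+\le e^{-\theta a^2/4}$.

An atom $x$ that contributes to $Z_n^-$ satisfies $x_k\le w_k^m-h$. Since $k\in S_n$, the vector $z=Q_{S_n}A(x-w^m)/\delta$ has the form $tv_k+z'$ with $t\le-a$ and $z'\perp v_k$. On the event $\{|\xi_k|\le a/4\}$ we have $t\xi_k-t^2/2\le-a^2/4$, and hence
$$\ell(z)^\theta\le e^{-\theta a^2/4}\ell(z')^\theta .$$
It follows that $\mathbb E[Z_n^-\mathbf 1_{\{|\xi_k|\le a/4\}}]\le e^{-\theta a^2/4}$.

Call $n\in F$ *captured* if $Z_n^-+Z_n^+\le p\zeta$. The Gaussian tail bound and Markov's inequality give
$$\mathbb P(n\text{ is not captured})\le2e^{-a^2/32}+\frac{2e^{-\theta a^2/4}}{p\zeta}\le\frac{4e^{-\theta a^2/32}}{p\zeta}.$$
Since $|\bar y_n|\le t_n$, condition (T3) shows that the sum of $\bar y_n^2$ over the uncaptured indices has mean at most $\eta$. This sum is therefore at most $1$ with probability at least $1-\eta$.

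If $n$ is captured, the $m$-th component has mass at least $\frac12$ under $\pi_{S_n}(\cdot\,|\,f)$. Every atom of $\pi$ satisfies $x_n\le u_n$, so the other components cannot cancel its contribution:
$$u_n-R_{\lambda\delta,n}(f)=\int(u_n-x_n)\,\pi_{S_n}(dx\,|\,f)\ge\tfrac12|\bar y_n| .$$
Together with (T2), this shows that
$$\|R_{\lambda\delta}(f)-u\|^2\ge\tfrac14(\eta^{-2}-1)$$
with probability at least $1-2\eta$. By (6) and (12), the same inequality holds for $f=Au+\delta\xi$ with probability at least $1-3\eta$. Letting $m\to\infty$ proves the lemma. ∎

The simplest traps arise when an output reads a coefficient with a much larger singular value than its own. Define
$$\kappa:=\sup\{\sigma_k/\sigma_n:\ n\in\mathbb N,\ k\in S_n\},$$
and note that $\kappa^2\le K$.

**Proposition 6.** *If $\kappa=\infty$, the architecture diverges for every $\lambda\ge1$.*

*Proof.* Given $\eta$, we construct a trap with $F=\{n\}$ and
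$$\varepsilon=\zeta=\tfrac12,\qquad t_n=4/\eta,\qquad p=\eta/T,\qquad h=\eta .$$
The bound $Z_n\ge\frac12$ holds because $\mu$ has mass $\frac12$ at $0$. Fix $a\ge\|A\|$ so large that (T3) holds. For any pair $(k,n)$ with $k\in S_n$, the choice $\delta=\sigma_kh/a$ then satisfies (T1).

With $z=-t_nQ_{S_n}A\varphi_n/\delta$, we have
$$|\bar y_n|=t_n\frac{\ell(z)^\theta}{1+\ell(z)^\theta},\qquad\|z\|\le\frac{4a}{\eta^2\sqrt{b_-}}\cdot\frac{\sigma_n}{\sigma_k}.$$
Since $\kappa=\infty$, we can choose the pair so that $\|z\|$ is arbitrarily small. Then $\ell(z)^\theta\ge\frac13$ with probability at least $1-\eta$. On this event $|\bar y_n|\ge1/\eta$, which is (T2). Lemma 5 applies. ∎

The remaining case is $\kappa<\infty=K$. Here many small errors must be accumulated, and the outputs involved may read each other's data in an arbitrary pattern. The following selection controls that pattern. We write $\omega_n=\sigma_n^{-2}$ and $\omega(F)=\sum_{n\in F}\omega_n$.

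**Lemma 7.** *If $K=\infty$, there are arbitrarily large numbers $K'$ for which an index $k$ and a finite set $F\subseteq\{n:k\in S_n\}$ exist with*
$$\tfrac12K'\omega_k\le\omega(F)\le K'\omega_k,\qquad|F\cap S_n|\le2K'\quad\text{for all }n\in F .$$

*Proof.* For $I=\{1,\dots,J\}$ put
$$K'=\max_{k\in I}\frac{\omega(\{n\in I:k\in S_n\})}{\omega_k}.$$
This number tends to $K=\infty$ as $J\to\infty$. Let $k$ attain the maximum, and let $F_0=\{n\in I:k\in S_n\}$. Then $\omega(F_0)=K'\omega_k$. Double counting and maximality give
$$\sum_{n\in F_0}\omega_n|F_0\cap S_n|=\sum_{i\in F_0}\omega(\{n\in F_0:i\in S_n\})\le K'\omega(F_0).$$
Hence the set $F=\{n\in F_0:|F_0\cap S_n|\le2K'\}$ carries at least half of the weight of $F_0$. ∎

We can now prove the main result.

**Theorem 8.** *In the SVD case with $\lambda=1$, an architecture is universally convergent if and only if*
$$K=\sup_k\sum_{n:\,k\in S_n}\frac{\sigma_k^2}{\sigma_n^2}<\infty .$$
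*If $K=\infty$, it diverges.*

*Proof.* By Theorem 4, Proposition 6 and Lemma 5, it suffices to construct $\eta$-traps when $\kappa<\infty=K$.

Fix $\beta\ge2$ such that $16\beta^{-1/4}\le\eta$ and $\sqrt\beta/96\ge\eta^{-2}$. Set
$$\varepsilon=e^{-\beta^2/2},\qquad h=16\beta^{-1/4},\qquad p=\eta\,\varepsilon\,\beta^{-3/2}.$$
Take $K'$, $k$ and $F$ from Lemma 7. We will let $K'$ be large while $\beta$, $\varepsilon$, $h$ and $p$ stay fixed. Define
$$\delta^2=\frac1{\sqrt\beta\,\varepsilon K'\omega_k},\qquad t_n=\frac{\delta\beta}{\sigma_n}.$$
Then
$$a^2=256\,\varepsilon K',\qquad T=\delta^2\beta^2\omega(F)\le\beta^{3/2}/\varepsilon .$$

*Condition (T1).* The numbers $h$, $p$ and $pT$ are at most $\eta$. Since $\omega_k\ge\|A\|^{-2}$, we also have $\delta\le\eta$ for large $K'$.

*Condition (T3).* Orthonormality of the $v_i$ makes the likelihood factorize. With $\ell_i=e^{-\beta\xi_i-\beta^2/2}$,
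$$Z_n=\prod_{i\in F\cap S_n}(1-\varepsilon+\varepsilon\ell_i)\ge(1-\varepsilon)^{2K'}\ge e^{-4\varepsilon K'}=:\zeta .$$
Therefore
$$4T(p\zeta)^{-1}e^{-a^2/32}\le\frac{4\beta^{3/2}}{\varepsilon p}\,e^{-4\varepsilon K'},$$
which is at most $\eta$ for large $K'$.

*Condition (T2).* Since $n\in S_n$, the same factorization gives
$$|\bar y_n|=t_n\frac{\varepsilon\ell_n}{1-\varepsilon+\varepsilon\ell_n}.$$
If $\xi_n\le-\beta$, then $\varepsilon\ell_n\ge1$ and so $|\bar y_n|\ge t_n/2$. This event has probability
$$q\ge\frac\beta{1+\beta^2}\,\frac{e^{-\beta^2/2}}{\sqrt{2\pi}}\ge\frac\varepsilon{6\beta}. \tag{13}$$

Let $U=\sum_{n\in F}\omega_n\mathbf 1_{\{\xi_n\le-\beta\}}$, which has mean $q\,\omega(F)$. The summands are independent, and $\omega_n\le\kappa^2\omega_k$ for $n\in F$. Hence $\operatorname{Var}U\le q\kappa^2\omega_k\,\omega(F)$. Chebyshev's inequality gives
$$\mathbb P\big(U<\tfrac12q\,\omega(F)\big)\le\frac{4\kappa^2\omega_k}{q\,\omega(F)}\le\frac{8\kappa^2}{qK'},$$
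which is at most $\eta$ for large $K'$. On the complementary event,
$$\sum_{n\in F}\bar y_n^2\ge\frac{\delta^2\beta^2}4U\ge\frac{\delta^2\beta^2}4\cdot\frac{\varepsilon K'\omega_k}{24\beta}=\frac{\sqrt\beta}{96}\ge\eta^{-2}.$$
This proves (T2). ∎

The proof exploits a mismatch between evidence and error. Each coefficient in $F$ lowers the log-likelihood of the rare class by at most $2\varepsilon$. In units of its noise variance, it adds at least a constant times $\beta\varepsilon$ to the expected squared error, and $\beta$ is arbitrary.

For non-increasing singular values, Theorem 8 gives the following examples.

| Receptive fields | Universally convergent for $\lambda=1$ |
|---|---|
| $S_n=\{n\}$ | always |
| $S_n=\{k:\lvert k-n\rvert\le L\}$ with $L\ge1$ | exactly if $\sup_n\sigma_n/\sigma_{n+1}<\infty$ |
| blocks of a partition of $\mathbb N$ | exactly if block sizes and block condition numbers are bounded |
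| $S_n=\{k:k\ge n\}$ | for $\sigma_n=e^{-cn}$ but not for $\sigma_n=n^{-c}$, where $c>0$ |
| $S_n=\{1,n\}$ or $S_n=\mathbb N$ | never, not even for $A=\mathrm{Id}$ |

**Remark 2.** For compact $A$, end-to-end learning already fails in mean square for a Gaussian training distribution with full support. Choose disjoint pairs $(k_m,n_m)$ with $M_m=\sigma_{k_m}/\sigma_{n_m}\to\infty$, and put $g_m=\varphi_{k_m}+M_m\varphi_{n_m}$. On the $m$-th pair let the covariance $C$ equal $c_m(g_m\otimes g_m+\epsilon_m\mathrm{Id})$, where $c_m>0$, $\epsilon_m\in(0,1]$ and $\sum_mc_m\|g_m\|^2<\infty$. Give the other coefficients positive summable variances.

For the centered Gaussian with covariance $C$, the expected reconstruction is $P_\delta u$ with
$$P_\delta=CA^*(ACA^*+\delta^2)^{-1}A .$$
Let $\delta_m^2=c_m\sigma_{k_m}^2$. For $\epsilon_m=0$ one computes $P_{\delta_m}\varphi_{k_m}=g_m/3$, so small $\epsilon_m>0$ give $\|P_{\delta_m}\|\ge M_m/4$. By the uniform boundedness principle, $e(u,\delta_m)\ge\|P_{\delta_m}u-u\|^2$ is unbounded for all $u$ in a dense $G_\delta$ subset of $X$.

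### 3.4 Choice of the Training Noise

Theorem 8 rules out a natural design in which one network processes each dyadic band of singular values, whenever the band sizes are unbounded. Any fixed relative increase of the training noise removes this obstruction.

For a set $S$ that occurs as a receptive field, let $s(S)=\inf\{\sigma_n:S_n=S\}$. Define
$$K^\flat:=\sup_k\sum_{S\ni k}\frac{\sigma_k^2}{s(S)^2}\le K ,$$
where the sum runs over the *distinct* receptive fields that contain $k$.

**Theorem 9.** *Let $\lambda>1$ and $K^\flat<\infty$. For every training distribution and every $u\in\operatorname{supp}\pi$, we have $e_N(u,\delta)\to0$ as $\delta\to0$ and $N\to\infty$, with $N=\infty$ allowed.*

*If the receptive fields are the blocks of a partition of $\mathbb N$ and $\lambda>1$, the architecture is universally convergent if and only if $\kappa<\infty$. The blocks may be infinite.*

*Proof.* All outputs with $S_n=S$ use the same measure (8). Take $\nu$ as in Lemma 3. By Jensen's inequality and (5),
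$$\sum_{n:\,S_n=S}\big(R_{\tau,n}(f^\delta)-u_n\big)^2\le\frac{b_+\delta^2}{s(S)^2}\int\|z\|^2d\nu^\xi .$$
Lemma 2(a) and Lemma 3 give
$$e_N(u,\delta)\le\frac{b_+\lambda^2}{\lambda^2-1}\sum_S\frac1{s(S)^2}\inf_{M\le N}\big(r_S(M)+2\lambda^2\delta^2\log M\big).$$
Each term tends to zero, as in Theorem 4. The choice $M=1$ gives a summable majorant, because
$$\sum_S\frac{r_S(1)}{s(S)^2}\le\frac{K^\flat}{b_-}\int\|x-u\|^2d\pi .$$
This proves convergence. For a partition we have $K^\flat=\kappa^2$, and necessity follows from Proposition 6. ∎

**Remark 3.** For compact $A$ and $\lambda<1$, even the SVD architecture $S_n=\{n\}$ is not universally convergent. Here $\theta>1$. For distinct indices $n_m$, let the coefficients $x_{n_m}$ be independent, equal to $t_m=e^{(1+\theta)m^2/8}$ with probability $e^{-\theta m^2/2}$ and zero otherwise. Let all other coefficients vanish. The second moment is finite, and $u=0$ is an atom.

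Choose $n_m$ so that $\delta_m=\sigma_{n_m}t_m/m\to0$. At noise level $\delta_m$, the $n_m$-th reconstructed coefficient is at least $t_m/2$ on the event $\{\xi_{n_m}\ge m\}$. The tail bound in (13) gives
$$e(0,\delta_m)\ge\frac{e^{(\theta-1)m^2/4}}{24m}\to\infty .$$
Thus the regimes $\lambda<1$, $\lambda=1$ and $\lambda>1$ behave differently.

### 3.5 The Cost of Convergence

End-to-end learning attains the Bayes risk $\bar e^*(\delta)$, which is the smallest possible average squared error. One might hope to make it convergent by a modification that loses little accuracy. In general no such modification exists, whether or not it has the form (3).

**Theorem 10.** *Let $A$ be injective and compact, and let $r(\delta)\ge0$ be any function that tends to zero as $\delta\to0$. There is a training distribution $\pi$ with bounded support and the following two properties.*

*(a) There are $c,C>0$ such that $\bar e^*(\delta)\le Ce^{-c/\delta}$ for all small $\delta$.*

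*(b) Let $(\tilde R_\delta)_{\delta>0}$ be any measurable reconstruction maps, possibly depending on $\pi$, such that $\tilde R_\delta(Au+\delta\xi)\to u$ in probability for every $u\in\operatorname{supp}\pi$. Then, for all sufficiently small $\delta$,*
$$\int\mathbb E\|\tilde R_\delta(Ax+\delta\xi)-x\|^2\,\pi(dx)\ge r(\delta).$$

*Proof.* We use the SVD of $A$. For $l\ge1$ let $\Gamma_l$ be the set of odd multiples of $2^{-l}$ in $(0,1)$. For $t\in\Gamma_l$ put
$$x(t)=\begin{cases}t\varphi_1,&l\text{ odd},\\ t\varphi_1+\varphi_{n_l},&l\text{ even}.\end{cases}$$
Give $x(t)$ the mass $p_l=c_02^{-l}\exp(-4^l)$, where $c_0$ normalizes the total mass. For even $l$, choose $n_l\ge2$ such that $\sigma_{n_l}$ decreases strictly to zero and
$$r(\delta)\le p_{l+2}/8\quad\text{whenever }\delta<2\sigma_{n_l}. \tag{14}$$
The support is bounded and contains $t\varphi_1$ for all $t\in[0,1]$.

(a) Choose $L$ with $4^L\le1/\delta<4^{L+1}$. Consider the estimator that returns $x(t)$ for the point $t\in\Gamma_1\cup\dots\cup\Gamma_L$ nearest to $\langle f,v_1\rangle/\sigma_1$. It is exact unless the true level exceeds $L$ or
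$$|\xi_1|\ge\frac{\sigma_12^{-L-1}}\delta\ge\frac{\sigma_1}{2\sqrt\delta}.$$
These events have total probability at most $C'e^{-1/\delta}+2e^{-\sigma_1^2/(8\delta)}$. The squared error never exceeds $3$, so (a) follows.

(b) By (6), the functions
$$g_\delta(t)=\mathbb E\min\big\{1,\|\tilde R_\delta(tA\varphi_1+\delta\xi)-t\varphi_1\|\big\}$$
are continuous on $[0,1]$. By assumption they tend to zero pointwise. The closed sets
$$\{t:g_\delta(t)\le\tfrac18\text{ for all }\delta\le1/i\},\qquad i\in\mathbb N,$$
therefore cover $[0,1]$. By Baire's theorem, one of them contains a nonempty open interval $J$.

For small $\delta$, let $l$ be the even number with $2\sigma_{n_{l+2}}\le\delta<2\sigma_{n_l}$. Since $l\to\infty$ as $\delta\to0$, for all small $\delta$ there is a point $t\in J\cap\Gamma_{l+2}$, and $g_\delta(t)\le\frac18$.

For data generated by $t\varphi_1$, the reconstruction lies within distance $\frac12$ of $t\varphi_1$ with probability at least $\frac34$. By (6), the same event has probability at least $\frac12$ for data generated by $x(t)$. On this event the distance to $x(t)$ is at least $\frac12$. The average error is therefore at least $p_{l+2}/8$, and (14) completes the proof. ∎

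## 4 Learned Nonlinear Radon Filters

In this section we apply the results to CT. On the unit disc, with the usual weighted data space and white noise in that space, the Radon transform is compact. Its distinct singular values have multiplicities $1,2,3,\dots$ [24]. Suppose that each singular subspace is processed by one unrestricted network. Then $K=\infty$ and $K^\flat=1$. This architecture diverges for $\lambda=1$ and is universally convergent for every $\lambda>1$.

For spatially local networks we turn to the Radon transform on the plane, with $Y=L^2(\mathbb R\times[0,\pi])$. Let $(\varphi_n)$ be the real orthonormal tensor Meyer wavelets, with scales $j_n$, centers $c_n\in2^{-j_n}\mathbb Z^2$ and three orientations. Fix $j_*\in\mathbb Z$, keep the wavelets with $j_n\ge j_*$, and let $X$ be their closed span. The omitted coarse scales do not cause the ill-posedness.

The central slice theorem gives
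$$\langle Ax,Ay\rangle=2\pi\int_{\mathbb R^2}\hat x(\omega)\,\overline{\hat y(\omega)}\,|\omega|^{-1}d\omega .$$
Fourier transforms of elements of $X$ vanish in a fixed neighborhood of the origin, so $A$ is bounded on $X$. Let $\Lambda$ be the Fourier multiplier $|\omega|/2\pi$. Following Donoho's wavelet–vaguelette decomposition [25], define
$$\sigma_n=\|A\Lambda\varphi_n\|^{-1}\asymp2^{-j_n/2},\qquad v_n=\sigma_nA\Lambda\varphi_n .$$
Then $\langle Ax,v_n\rangle=\sigma_nx_n$.

The bounds in Assumption 1 follow from the wavelet characterization of the homogeneous Sobolev norm [26]. It states that
$$\int|\omega|\,|\hat g(\omega)|^2d\omega\asymp\sum_n2^{j_n}g_n^2$$
for finite combinations $g$ of Meyer wavelets. Moreover, $\langle f,v_n\rangle/\sigma_n$ is the $n$-th wavelet coefficient of the ramp-filtered backprojection of $f$. Thus (3) describes learned post-processing of the filtered backprojection in the wavelet domain.

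We consider two classes of architectures.

- An architecture is *local* if there is $\varrho>0$ such that $|c_k-c_n|_\infty\le\varrho\,2^{-\min\{j_k,j_n\}}$ whenever $k\in S_n$. An output may then read its neighbors, ancestors and descendants in the wavelet tree.
- An architecture is *scale-wise* if $S_n$ is a union of complete scales and depends only on $j_n$.

In both cases let
$$L:=\sup\{j_n-j_k:\ k\in S_n\}.$$
This is the number of scales across which information passes from coarse to fine.

**Theorem 11.** *In the wavelet setting above, let the architecture be local and $\lambda\ge1$, or scale-wise and $\lambda>1$. Then it is universally convergent if $L<\infty$, and it diverges if $L=\infty$.*

*Proof.* We have $\sigma_k^2/\sigma_n^2\asymp2^{j_n-j_k}$. If $L=\infty$, then $\kappa=\infty$, and Proposition 6 applies.

Let $L<\infty$ and fix $k$. In a local architecture, at most $3(2\varrho+1)^24^{\max\{i,0\}}$ outputs of scale $j_k+i$ read the coefficient $k$, and none do if $i>L$. Hence
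$$K^\flat\le K\le C(2\varrho+1)^2\Big(\sum_{i\le0}2^i+\sum_{i=1}^L8^i\Big)<\infty .$$
Theorems 4 and 9 give convergence. In a scale-wise architecture each output scale contributes one receptive field, so $K^\flat\le C\sum_{i\le L}2^i<\infty$. Theorem 9 applies. ∎

Within these classes, a network may pass information from fine to coarse scales over any distance. It keeps the convergence guarantee exactly when it passes information from coarse to fine scales over a bounded distance.

## 5 Conclusions & Outlook

For Gaussian white noise and exact training at the true noise level, the single number (4) decides whether a nonlinear SVD architecture converges on the support of every training distribution. When it is finite, the learned functions need no further constraint. When it is infinite, the reconstruction can blow up at an individual image, although it is continuous and converges on average. A small increase of the training noise admits large well-conditioned blocks. For some training distributions, no convergent method comes close to the average accuracy of end-to-end learning.

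Two cases remain open. For non-orthogonal $v_n$ and $\lambda=1$, we have shown that $K<\infty$ is sufficient and $\kappa<\infty$ is necessary. For $\lambda>1$, we have shown that $K^\flat<\infty$ is sufficient and $\kappa<\infty$ is necessary. These conditions agree for the classes in Theorems 9 and 11, but not for arbitrary receptive fields. Our analysis also leaves aside non-Gaussian noise, weight sharing and inexact minimization of the loss.
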